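# Computational Limits of Divergence-Regularized Approximate Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate policy iteration is commonly stabilized by keeping consecutive policies close in some divergence. Lazić et al. (2021) gave two reasons to prefer the KL regularizer of mirror descent to the KL constraint of TRPO: it averages out noise, and it can improve the optimization landscape. We determine how far the second reason extends for log-linear policies, and find that the worst-case comparison is reversed. For every regularization strength, it is NP-hard to obtain any constant fraction of the optimal value of the mirror descent step. In contrast, the TRPO step of radius $\delta$ can be solved to additive error $2\delta$, and this order is optimal. More generally, we characterize the smooth $f$-divergences whose improvement step can be approximated. TRPO's divergence is the weakest of them, up to a constant factor. Every such divergence, used as a regularizer with fixed parameters, has linear regret on some two-armed bandit.

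## 1 Introduction

Approximate policy iteration (API) repeatedly estimates the advantages of the current policy and then searches for a nearby policy with higher expected advantage. When parameters are shared between states, this search is an optimization problem in its own right. Its difficulty depends on what "nearby" means.

Lazić et al. (2021) compare two common choices. TRPO (Schulman et al., 2015) constrains $\mathrm{KL}(\pi_k\|\pi)$, whereas mirror descent policy optimization (MDPO; Tomar et al., 2020) penalizes $\mathrm{KL}(\pi\|\pi_k)$. They prove that TRPO has linear regret on a noisy bandit on which mirror descent converges. They also argue that the regularizer can ease the plateaus and local optima of the expected-advantage objective, and they study convex surrogates for MDPO. One would like to strengthen these observations to a guarantee. This leads to the following question:

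> *For which divergences can the policy improvement step be solved efficiently, and does any of them also average out noise?*

We answer it for log-linear policies and smooth $f$-divergences. The answer depends on the price $f(e^{-s})$ of lowering an action's log-probability by $s$. If the unit price $f(e^{-s})/s$ can fall by arbitrarily large factors as $s$ grows, the step is NP-hard to approximate within any constant. Otherwise a convex program approximates it. The criterion is the same for regularizers and for constraints.

MDPO is on the hard side. It remains hard with two actions, a uniform previous policy, and a policy class that nearly attains the tabular optimum. On a batch of $\tau$ states, hardness persists down to step sizes $\eta=\tau^{-1/2+\epsilon}$, and the exponent $1/2$ is sharp. TRPO is on the tractable side. If the previous action probabilities are bounded below, its subproblem has no spurious local maxima unless the best available improvement is $O(\delta)$.

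Finally, averaging noise of unknown magnitude forces $f$ to be bounded near zero, and this already implies hardness. Thus no divergence in this family guarantees both of the benefits discussed by Lazić et al.

## 2 Preliminaries

An instance of the improvement step consists of a batch of $\tau$ states (repetitions allowed), a previous policy $\pi_k$ of full support, features $\phi(x,a)\in\mathbb Q^d$, and advantage estimates $A(x,a)\in[-1,1]$. The estimates are centered: $\sum_a\pi_k(a|x)A(x,a)=0$. In this setting $\mathbb E$ averages over a uniform state $x$ of the batch and $a\sim\pi_k(\cdot|x)$.

Writing $\theta\in\mathbb R^d$ for the change in parameters, the candidate policies and their log-ratios are
$$
\pi_\theta(a|x)\propto\pi_k(a|x)e^{\theta^\top\phi(x,a)},\qquad u_\theta(x,a)=\log\frac{\pi_\theta(a|x)}{\pi_k(a|x)}.
$$
Each $u_\theta(x,a)$ is concave in $\theta$ and vanishes at $\theta=0$.

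Throughout, $f:(0,\infty)\to[0,\infty)$ is twice continuously differentiable with $f''>0$. We normalize it by $f(1)=f'(1)=0$ and $f''(1)=1$. The expected advantage and the divergence are
$$
G(\theta)=\mathbb E[Ae^{u_\theta}],\qquad D_f(\theta)=\mathbb E[f(e^{u_\theta})].
$$
The regularized objective is $F_\eta=G-\eta^{-1}D_f$. The values of the regularized and constrained steps are
$$
V(\eta)=\sup_\theta F_\eta(\theta),\qquad U(\delta)=\sup\{G(\theta):D_f(\theta)\le\delta\}.
$$
Both are nonnegative and nondecreasing. Let $V^{\rm tab}(\eta)\ge V(\eta)$ be the regularized value when all tabular policies are allowed.

MDPO is the regularized step with $f(t)=t\log t-t+1$. TRPO is the constrained step with $f(t)=t-1-\log t$. We denote TRPO's divergence by
$$
D_{\rm TR}(\theta)=\mathbb E[\chi(u_\theta)],\qquad\chi(u)=e^u-1-u.
$$
It is convex, since it equals $-\mathbb E[u_\theta]$. For either direction of KL, Pinsker's inequality gives $G\le\sqrt{2D_f}$, and hence $U(\delta)\le\sqrt{2\delta}$.

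Let $g=\mathbb E[A\phi]$. Centering gives $\mathbb E[Au_\theta]=g^\top\theta$, so
$$
|G(\theta)-g^\top\theta|=|\mathbb E[A\chi(u_\theta)]|\le D_{\rm TR}(\theta).\tag{1}
$$

Our positive results are reductions to convex programs. If such a program does not attain its supremum, an approximate maximizer gives the stated guarantee up to an arbitrarily small additive error.

## 3 Related work

### 3.1 Constrained policy updates

Chen et al. (2019) show that expected reward can have exponentially many local optima for log-linear policies. This is the basis of the landscape discussion in Lazić et al. (2021). With no proximity term, the problem contains agnostic learning of halfspaces, which is NP-hard (Guruswami and Raghavendra, 2009). Neither result identifies the difficulty within a small trust region.

The convexity of TRPO's constraint is known; see Deshmukh et al. (2026) for a recent treatment. Vaswani et al. (2022) and Asad et al. (2025) use the surrogate $g^\top\theta-\eta^{-1}D_{\rm TR}$, which is concave for log-linear policies. We borrow this linearization, and our Hessian comparison is a relative-smoothness argument of the kind used by Vaswani et al. Our guarantees concern the global optimum of the original subproblem.

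### 3.2 Regularized policy updates

Lazić et al. (2021) and Asad et al. (2025) note that MDPO is nonconvex. Chan et al. (2022) compare the loss surfaces of the two KL directions and exhibit multiple valleys for the direction used by MDPO. These observations leave open whether strong regularization makes the step easy.

Our lower bounds are related to the hardness of minimizing the number of violated linear equations (Arora et al., 1997) and of robust regression (Clarkson et al., 2019; Price et al., 2022). An exact criterion must also cover losses that are quadratic near zero and only slightly sublinear at infinity. For these we use the Smooth Label Cover framework of Guruswami et al. (2012), as presented by Briët et al. (2015). The consistency subspace and the two-threshold decoding are theirs. We add a sparse Bernoulli test, analyzed by anti-concentration, that requires no bound on the norm of a solution.

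## 4 Convergence and regret

We first identify a property that noise averaging requires. We use the two-armed protocol of Lazić et al. (2021), with mean rewards $r(1)=\Delta/2$ and $r(0)=-\Delta/2$, but allow non-Gaussian noise.

The initial policy is uniform. Phase $k$ makes $\tau$ pulls from $\pi_k$ and computes the difference of empirical means $\widehat\Delta_k=\widehat r(1)-\widehat r(0)$, with zero assigned to an unpulled arm. The next policy is
$$
\pi_{k+1}=\arg\max_\pi\Big\{\widehat\Delta_k\pi(1)-\eta^{-1}\sum_a\pi_k(a)f\Big(\frac{\pi(a)}{\pi_k(a)}\Big)\Big\}.\tag{2}
$$
Let $R_T$ be the regret after $T=K\tau$ pulls.

Mirror descent has bounded expected regret on each such instance with bounded rewards, for any fixed $\eta$ and $\tau$. Its log-odds have bounded increments with conditional mean at least $\eta\Delta/2$, so $\mathbb E[\pi_k(0)]$ decays exponentially by Azuma's inequality. This behavior is impossible if $f$ is unbounded near zero.

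**Lemma 1 (Linear regret).** *Suppose $f(0+)=\infty$. For every $\eta>0$ and $\tau\ge1$, there is an instance with two-valued reward distributions on which (2) has $\mathbb E[R_T]\ge T/2-O(1)$.*

All proofs appear in the supplementary material. The instance makes the better arm owe its advantage to rare large rewards. A barrier at zero damps the response to these rewards, so frequent small losses determine the drift.

## 5 Optimization landscape

A divergence that is bounded near zero lets a policy change almost arbitrarily on a few states at little cost. We show that choosing those states is a hard combinatorial problem.

### 5.1 A two-state example

With two actions and a uniform previous policy, logits $(z,-z)$ give probabilities $(1\pm\tanh z)/2$ and divergence
$$
\rho(z)=\tfrac12f(1+\tanh z)+\tfrac12f(1-\tanh z).
$$
This function is even and increasing in $|z|$. For MDPO it is at most $\log2$.

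Take a *signal* state with advantages $(1,-1)$ and $z=\theta$. Add a *neutral* state of relative weight $\omega$, with zero advantages and $z=M\theta$. The MDPO objective is proportional to
$$
\tanh\theta-\eta^{-1}\rho(\theta)-\eta^{-1}\omega\rho(M\theta).
$$
For small $\omega$, the point $\theta=\eta$ nearly attains the tabular value, whatever $M$ is. For large $M$, the objective is negative at $\theta=\pm1/M$ and at most $1/M$ between these points. Continuous ascent from the previous policy is therefore trapped. Independent copies give $2^d$ local maxima in dimension $d$, for every $\eta>0$.

### 5.2 Tractable and intractable divergences

Define
$$
H(s)=f(e^{-s}),\qquad\kappa(f)=\sup_{0<s\le s'}\frac{H(s)/s}{H(s')/s'}.
$$
We have $\kappa=\infty$ whenever $f(t)=o(\log(1/t))$ as $t\to0$. This includes MDPO's divergence, the $\chi^2$, Hellinger and Jensen–Shannon divergences, and barriers as steep as $\log(1/t)/\log\log(1/t)$. TRPO's divergence and the symmetrized KL divergence have $\kappa=1$.

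**Theorem 1 (Hardness).** *Suppose $\kappa(f)=\infty$, and fix $\epsilon\in(0,1)$. The following hold even with two actions, uniform $\pi_k$, and advantages in $\{-1,0,1\}$.*

*(a) For every fixed $\eta>0$, it is NP-hard to distinguish, among instances with $V^{\rm tab}(\eta)>0$,*
$$
V(\eta)\ge(1-\epsilon)V^{\rm tab}(\eta)\qquad\text{from}\qquad V(\eta/\epsilon)\le\epsilon V^{\rm tab}(\eta).
$$

*(b) For every rational $\nu\in(0,1/2)$, this remains NP-hard with $\eta=\Theta(\tau^{-\nu})$.*

*(c) For every sufficiently small fixed $\delta>0$, it is NP-hard to distinguish*
$$
U(\delta)\ge(1-\epsilon)\sqrt{2\delta}\qquad\text{from}\qquad U(\delta/\epsilon)\le\epsilon\sqrt\delta.
$$

Thus it is hard to tell almost full improvement from almost none, even if the regularizer or constraint may be relaxed by any constant factor. In particular, unless P = NP, no efficiently optimized surrogate recovers a constant fraction of the MDPO value on every log-linear class. This applies to the VMPO and Surrogate losses studied by Lazić et al. Calibration over unrestricted logits cannot be strengthened to such a guarantee.

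The condition on $\kappa$ is exact.

**Theorem 2 (Converse).** *Suppose $\kappa(f)<\infty$ and $\pi_k(a|x)\ge p$ for all $x,a$. There is a constant $\Lambda=\Lambda(f,p)$ such that a single convex program gives either of the following:*

*(a) for $\eta\le1/\Lambda$, a parameter with $F_\eta(\theta)\ge V(\eta/\Lambda)/\Lambda$;*

*(b) for $\delta>0$, a parameter with $D_f(\theta)\le\delta$ and $G(\theta)\ge U(\delta)/\Lambda-\Lambda\delta$.*

*Moreover, $D_{\rm TR}\le c\,D_f$ for a constant $c$ depending only on $f$.*

The constant $\Lambda$ is independent of the features, their dimension, and the batch size. When $\kappa=\infty$, Theorem 1 makes both guarantees NP-hard to achieve for every $\Lambda\ge1$, already at $p=1/2$. To see this, take $\epsilon<1/(2\Lambda)$, with $\eta=\Lambda^{-2}$ in Theorem 1(a), or with $\delta$ small in Theorem 1(c).

If $\kappa<\infty$, then $H$ grows at least linearly, so Lemma 1 applies.

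**Corollary 1.** *For every $f$, at least one of the following holds: its improvement step is NP-hard in the sense of Theorem 1, or its regularized update has linear regret on some two-armed bandit for each fixed $\eta$ and $\tau$.*

### 5.3 Optimization landscape comparison

For the two updates compared by Lazić et al., we obtain sharper statements.

**Theorem 3 (TRPO).** *Let $D_f=D_{\rm TR}$, with any number of actions and any previous policy.*

*(a) Maximizing $g^\top\theta$ over the trust region gives $G(\theta)\ge U(\delta)-2\delta$.*

*(b) Let $\theta$ be a local maximizer, or any KKT point, of the constrained step. Let $W=\max_{x,a}\pi_\theta(a|x)/\pi_k(a|x)$. If $U(\delta)>16W\delta$, then $\theta$ is a global maximizer.*

*(c) For every fixed rational $\delta\in(0,1]$, it is NP-hard to distinguish $U(\delta)\ge\delta/864$ from $U(\delta)\le\delta/1728$. This holds with three actions and uniform $\pi_k$.*

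The best efficiently attainable additive error for TRPO is therefore $\Theta(\delta)$, unless P = NP. Reversing the arguments of its KL divergence raises this to $(1-o(1))\sqrt{2\delta}$ by Theorem 1(c). That is the worst-case error of making no update at all. Also, $W\le1/p$ when $\pi_k\ge p$, so TRPO can have spurious local maxima only if $U(\delta)\le16\delta/p$.

MDPO does become benign if its step size shrinks sufficiently fast with the batch size. The next result shows that the range of exponents in Theorem 1(b) cannot extend beyond $1/2$.

**Proposition 1 (MDPO).** *Suppose $\pi_k\ge p$ and $\eta\le\sqrt{p/(80\tau)}$. The MDPO objective is concave on an explicit open convex set containing $\{F_\eta\ge0\}$. In particular, every stationary point with nonnegative value is a global maximizer.*

## 6 Discussion

The statistical and computational arguments for mirror descent place opposite demands on the divergence. Averaging noise requires a bounded price for removing an action. Approximating the improvement step requires a price at least as large as TRPO's, up to a constant.

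The conflict depends on the noise magnitude being unknown. If estimates always satisfy $|A|\le1$ and $\eta\le1$, take
$$
f''(t)=\max\{1/t,\ e^{-2}/t^2\}.
$$
This divergence has exactly the tabular updates of mirror descent, whose probability ratios are then at least $e^{-2}$. It also has $H(s)/s\to e^{-2}$, so $\kappa<\infty$. Changing the divergence only in a region that the tabular update never visits therefore moves it into the scope of Theorem 2.

Our lower bounds are worst-case statements and use rare states with large features. The positive results concern log-linear policies and make no claim about neural networks. Finally, an easier subproblem need not have a better solution: TRPO's constraint excludes the policies that make MDPO hard.

## References

- Arora, S., Babai, L., Stern, J., and Sweedyk, Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
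- Asad, R., Babanezhad, R., Laradji, I., Le Roux, N., and Vaswani, S. Fast convergence of softmax policy mirror ascent. *AISTATS*, 2025.
- Briët, J., Regev, O., and Saket, R. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015. arXiv:1412.4413.
- Chan, A., et al. Greedification operators for policy optimization: Investigating forward and reverse KL divergences. *JMLR*, 2022.
- Chen, M., Gummadi, R., Harris, C., and Schuurmans, D. Surrogate objectives for batch policy optimization in one-step decision making. *NeurIPS*, 2019.
- Clarkson, K. L., Wang, R., and Woodruff, D. P. Dimensionality reduction for Tukey regression. *ICML*, 2019.
- Deshmukh, S. V., Chittepu, Y., Gupta, D., Thomas, P., and Niekum, S. Convex-concave reinforcement learning. arXiv:2610.09108, 2026.
- Guruswami, V. and Raghavendra, P. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
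- Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. Bypassing UGC from some optimal geometric inapproximability results. *SODA*, 2012.
- Lazić, N., Hao, B., Abbasi-Yadkori, Y., Schuurmans, D., and Szepesvári, C. Optimization issues in KL-constrained approximate policy iteration. arXiv:2102.06234, 2021.
- Petrov, V. V. *Limit Theorems of Probability Theory*. Oxford, 1995.
- Price, E., Silwal, S., and Zhou, S. Hardness and algorithms for robust and sparse optimization. *ICML*, 2022.
- Schulman, J., Levine, S., Moritz, P., Jordan, M., and Abbeel, P. Trust region policy optimization. *ICML*, 2015.
- Shevtsova, I. G. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 2010.
- Tomar, M., Shani, L., Efroni, Y., and Ghavamzadeh, M. Mirror descent policy optimization. arXiv:2005.09814, 2020.
- Vaswani, S., et al. A general class of surrogate functions for stable and efficient reinforcement learning. *AISTATS*, 2022.

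# Supplementary material

## A Proof of Lemma 1

Let $X=M$ with probability $2/M$ and $X=-1$ otherwise, where $M>2$ is chosen below. Each pull draws a fresh $X$. Arm 1 pays $X$ and arm 0 pays $-X$, so $\Delta=2\mathbb E[X]>2$.

Write $p_k=\pi_k(0)$ and $t=p_{k+1}/p_k$. Since $f(0+)=\infty$, the maximizer in (2) is interior and satisfies
$$
f'(t)-f'\Big(\frac{1-p_{k+1}}{1-p_k}\Big)=-\eta\widehat\Delta_k.\tag{3}
$$

Call a phase *ordinary* if all its draws equal $-1$. In such a phase $\widehat\Delta_k\le-1$, so $t>1$. If also $p_k\le1/2$, then $(1-p_{k+1})/(1-p_k)\ge2-t$. Hence either $t\ge2$ or $f'(t)-f'(2-t)\ge\eta$. By continuity of $f'$, this gives $\log t\ge c$ for a constant $c=c(f,\eta)>0$ independent of $M$.

Put $\beta=\min\{1/2,c/4\}$. The ratio $|f'(e^{-s})|/s$ is unbounded on $s\ge1$, since otherwise $f'$ would be integrable at zero. Choose $s\ge1$ for which this ratio is at least $4\eta\tau/\beta$, and set $M=|f'(e^{-s})|/(2\eta)$. Then $M\ge4$, and a phase fails to be ordinary with probability at most
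$$
2\tau/M\le\beta/s\le1/2.
$$

In every phase $\widehat\Delta_k\le2M$. If $t<1$, equation (3) gives $f'(t)\ge-2\eta M=f'(e^{-s})$. Thus $\log t\ge-s$ always holds, and
$$
\mathbb E[\log p_{k+1}-\log p_k]\ge\tfrac c2\,\mathbb P(p_k\le1/2)-\beta.
$$
Sum over $k\le K$, using $p_1=1/2$ and $p_{K+1}\le1$:
$$
\sum_{k=1}^K\mathbb P(p_k\le1/2)\le\frac K2+\frac{2\log2}{c}.
$$
A phase with $p_k>1/2$ has conditional expected regret at least $\tau$. Therefore $\mathbb E[R_T]\ge T/2-2\tau(\log2)/c$. ∎

## B A gap problem for linear forms

Both hardness theorems use the following lemma.

**Lemma 2.** *Fix an integer $N\ge2$. Given rational linear forms $\ell_0,\ell_1,\dots,\ell_n$ on $\mathbb R^d$, it is NP-hard to distinguish the following cases.*

- ***YES:*** *Some $\theta$ has $\ell_0(\theta)=1$, has $\ell_i(\theta)=N$ for exactly $n/N$ indices $i\ge1$, and has $\ell_i(\theta)=0$ for the others.*
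- ***NO:*** *Every $\theta$ has $|\ell_i(\theta)|\ge|\ell_0(\theta)|/2$ for at least $n/16$ indices $i\ge1$.*

We use three published results.

**Smooth Label Cover** (Guruswami et al., 2012; as stated in Briët et al., 2015, Section 2). An instance is a regular graph with a map $h_{ev}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $j(\cdot)$ of the vertices satisfies $e=\{v,w\}$ if $h_{ev}(j(v))=h_{ew}(j(w))$. For all $\zeta,\gamma>0$ there are constants $R,R'$, and a constant $t$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges, even when:

- every fiber $h_{ev}^{-1}(j')$ has size at most $t$;
- for each vertex $v$ and distinct $i,j\in[R]$, at most a $\gamma$ fraction of the edges at $v$ have $h_{ev}(i)=h_{ev}(j)$.

**Berry–Esseen inequality** (Shevtsova, 2010). Let $X_j$ be independent and centered, with total variance $\sigma^2>0$. The distribution function of $\sum_jX_j/\sigma$ differs from the standard normal one by at most $\sum_j\mathbb E|X_j|^3/\sigma^3$.

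**Kolmogorov–Rogozin inequality** (Petrov, 1995, Chapter 2). Let $Q(X,\alpha)=\sup_y\mathbb P(y\le X\le y+\alpha)$. There is an absolute constant $C_0$ such that, for independent $X_j$ and $0<\alpha\le1$,
$$
Q\Big(\sum_jX_j,1\Big)\le\frac{C_0}{\alpha}\Big(\sum_j\big(1-Q(X_j,\alpha)\big)\Big)^{-1/2}.
$$

*Proof of Lemma 2.* Put $\beta=1/(16N)$ and $\Gamma(\alpha)=2C_0^2N/\alpha^2$. Choose, in this order,
$$
\zeta=\frac1{4\Gamma(\beta/3)^2},\qquad t=t(\zeta),\qquad\gamma=\frac1{4\Gamma(\beta/(3t))^2}.
$$

**Construction.** Given a Label Cover instance, consider the space of real vectors $(y_0,(y_{v,j}))$ satisfying
$$
\sum_jy_{v,j}=y_0,\qquad\sum_{j\in h_{ev}^{-1}(j')}y_{v,j}=\sum_{j\in h_{ew}^{-1}(j')}y_{w,j}\tag{4}
$$
for all vertices $v$, edges $e=\{v,w\}$, and $j'\in[R']$. Compute a rational basis of this space and let $\theta$ be the coordinates in that basis. Set $\ell_0=y_0$. For each vertex $v$ and string $s\in[N]^R$, include the form
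$$
\ell_{v,s}=N\sum_{j:\,s_j=1}y_{v,j}.
$$
Since $N$ and $R$ are constants, this takes polynomial time.

**Completeness.** Given a satisfying labeling, take $y_0=1$ and $y_{v,j}=\mathbf 1\{j=j(v)\}$. Then (4) holds and $\ell_{v,s}=N\mathbf 1\{s_{j(v)}=1\}$, which is the YES case.

**Soundness.** Suppose some $\theta$ violates the NO condition. We construct a labeling that satisfies at least a $\zeta$ fraction of the edges. Necessarily $\ell_0(\theta)\ne0$, so rescale to $y_0=1$. For a uniform string $s$, the value $\ell_{v,s}$ has the law of
$$
Y_v=\sum_jNy_{v,j}B_j,
$$
where the $B_j$ are independent Bernoulli$(1/N)$ variables. By (4), $\mathbb E[Y_v]=1$.

Call $v$ *quiet* if $\mathbb P(|Y_v|\ge1/2)<1/4$. By Markov's inequality, fewer than a quarter of the vertices are not quiet. By regularity, more than half of the edges have two quiet endpoints. Let $S_v(\alpha)=\{j:|y_{v,j}|\ge\alpha\}$. A quiet vertex has two properties.

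*First, $S_v(\beta)$ is nonempty.* Otherwise the centered summands of $Y_v$ are bounded in absolute value by $1/16$. Let $\sigma^2=\operatorname{Var}Y_v$. If $\sigma\le1/4$, Chebyshev's inequality gives $\mathbb P(Y_v\ge1/2)\ge3/4$. If $\sigma>1/4$, Berry–Esseen gives $\mathbb P(Y_v>1)\ge1/2-1/(16\sigma)>1/4$. Both contradict quietness.

*Second, $|S_v(\alpha)|\le\Gamma(\alpha)$ for $0<\alpha\le1$.* For $j\in S_v(\alpha)$, the two values of $Ny_{v,j}B_j$ are at least $2\alpha$ apart. Its concentration function at $\alpha$ is therefore $1-1/N$. Kolmogorov–Rogozin gives
$$
\frac34<Q(Y_v,1)\le\frac{C_0}{\alpha}\sqrt{\frac N{|S_v(\alpha)|}},
$$
which implies the bound.

For quiet $v$, a union bound over pairs shows that $h_{ev}$ fails to be injective on $S_v(\beta/(3t))$ for at most $1/8$ of the edges at $v$. Over all quiet vertices, these failures affect at most a quarter of the edges. Hence more than a quarter of the edges have two quiet endpoints and both injectivity properties.

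Fix such an edge $e=\{v,w\}$, and take $j\in S_v(\beta)$. Every other coordinate in the fiber containing $j$ has magnitude less than $\beta/(3t)$. The sum over that fiber therefore has magnitude at least $2\beta/3$. By (4), so does the sum over the corresponding fiber at $w$.

The fiber at $w$ contains at most one element of $S_w(\beta/(3t))$, and its other coordinates contribute less than $\beta/3$ in total. It must therefore contain an element of $S_w(\beta/3)$. Thus $S_v(\beta/3)$ and $S_w(\beta/3)$ contain a pair of labels satisfying $e$.

Label each quiet vertex independently and uniformly from $S_v(\beta/3)$, and label the others arbitrarily. The expected fraction of satisfied edges is at least $1/(4\Gamma(\beta/3)^2)=\zeta$. ∎

## C Proof of Theorem 1

We first translate $\kappa=\infty$ into a statement about $\rho$.

**Lemma 3.** *If $\kappa(f)=\infty$, then for every $\xi\in(0,1)$ there are integers $b\ge1$ and $N\ge2$ such that*
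$$
\rho(Nb/\xi)/N\le\xi\rho(b).
$$

*Proof.* On $(0,1]$, the function $H(s)$ lies between two positive multiples of $s^2$. The ratios defining $\kappa$ are therefore bounded for $s\le s'\le1$. For $s<1<s'$, replacing $s$ by $1$ loses at most a constant factor. So, for arbitrarily large $L$, there are $1\le s\le s'$ with
$$
H(s)/s\ge L\,H(s')/s'.
$$
Since $H$ is increasing, $s'\ge Ls$.

For $z\ge0$ we have $e^{-2z}\le1-\tanh z\le e^{-z}$, and hence
$$
\tfrac12H(z)\le\rho(z)\le\tfrac12\big(H(2z)+f(2)\big).
$$
Take $b=\lceil s\rceil\le2s$ and $N=\lfloor\xi s'/(2b)\rfloor$. If $L\ge8/\xi$, then $N\ge2$ and $N\ge\xi s'/(8s)$. Also $2Nb/\xi\le s'$. With $c_f=1+f(2)/H(1)$, we obtain
$$
\frac{\rho(Nb/\xi)}N\le\frac{8s}{\xi s'}\cdot\frac{c_fH(s')}2\le\frac{4c_f}{\xi L}H(s)\le\frac{8c_f}{\xi L}\rho(b).
$$
Choose $L\ge8c_f/\xi^2$. ∎

**The instance.** Let $\xi\in(0,1)$ and $\bar z,\omega>0$ be rationals specified below. Take $b,N$ from Lemma 3 and an instance of Lemma 2. Create states with logits $(z_i,-z_i)$ as follows:

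- a signal state of mass $m=1/(1+\omega)$, with advantages $(1,-1)$ and $z_0=\bar z\,\ell_0(\theta)$;
- $n$ neutral states of mass $m\omega/n$ each, with zero advantages and $z_i=(b/\xi)\ell_i(\theta)$.

Repeating states realizes these rational masses in a batch. With $P=n^{-1}\sum_{i=1}^n\rho(z_i)$, we have
$$
G=m\tanh z_0,\qquad D_f=m\big(\rho(z_0)+\omega P\big).
$$
The two lemmas give
$$
\text{YES: some }\theta\text{ has }z_0=\bar z\text{ and }P\le\xi\rho(b),\tag{5}
$$
$$
\text{NO: every }\theta\text{ has }|z_0|<2\xi\bar z\text{ or }P\ge\rho(b)/16.\tag{6}
$$
For (6), note that $|z_0|\ge2\xi\bar z$ means $|\ell_0|\ge2\xi$. This forces $|z_i|\ge b$ for at least $n/16$ neutral states.

**Part (a).** Let
$$
v(\eta)=\sup_z\{\tanh z-\rho(z)/\eta\}.
$$
This is positive because $\rho(z)\sim z^2/2$ at zero. The tabular value is $V^{\rm tab}(\eta)=m\,v(\eta)$.

Choose $\bar z$ with $\tanh\bar z-\rho(\bar z)/\eta\ge(1-\epsilon/2)v(\eta)$. Next choose
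$$
\xi\le\min\Big\{\frac{\epsilon v(\eta)}{2\bar z},\ \frac{\epsilon^2v(\eta)}{64\,v(\eta/\epsilon)}\Big\},
$$
and fix the corresponding $b,N$. Finally choose
$$
\omega\in[\omega_0,2\omega_0],\qquad\omega_0=\frac{16\,\eta\,v(\eta/\epsilon)}{\epsilon\rho(b)}.
$$

In the YES case, the parameter in (5) has
$$
\omega P/\eta\le32\,\xi\,v(\eta/\epsilon)/\epsilon\le\epsilon v(\eta)/2.
$$
Hence $F_\eta\ge(1-\epsilon)m\,v(\eta)$.

In the NO case, the first alternative in (6) gives $F_{\eta/\epsilon}\le2m\xi\bar z\le\epsilon m\,v(\eta)$. The second gives
$$
F_{\eta/\epsilon}\le m\Big(v(\eta/\epsilon)-\frac{\epsilon\omega\rho(b)}{16\eta}\Big)\le0.
$$

**Part (b).** As a function of $y=\tanh z$, the divergence $\rho$ is convex and asymptotic to $y^2/2$ at zero. Therefore $v(\eta)\sim\eta/2$ as $\eta\to0$. For all sufficiently small rational $\eta$, the choice $\bar z=\eta$ is valid in part (a), and $\xi,b,N$ can be fixed independently of $\eta$.

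Moreover, $\omega_0\sim8\eta^2/(\epsilon^2\rho(b))$. We may thus take $\omega=1/\lceil c/\eta^2\rceil$ for a suitable fixed rational $c>0$. Use each neutral state once and the signal state $n/\omega$ times, so that $\tau=\Theta(n/\eta^2)$.

Set $\eta=1/\lceil n^{\nu/(1-2\nu)}\rceil$, first duplicating the forms $\ell_1,\dots,\ell_n$ if $n$ is too small. Then $\tau=\Theta(n^{1/(1-2\nu)})$ is polynomial in $n$, and $\eta=\Theta(\tau^{-\nu})$.

**Part (c).** Fix $\xi\le\epsilon^2/256$, and then $b,N$. Choose $\bar z$ and $\omega$ with
$$
1-\frac\epsilon2\le\frac{\bar z}{\sqrt{2\delta}}\le1-\frac\epsilon4,\qquad\frac{32\delta}{\epsilon\rho(b)}\le\omega\le\frac{64\delta}{\epsilon\rho(b)}.
$$
For sufficiently small $\delta$, we have $m>1/2$, $\rho(\bar z)\le(1-\epsilon/4)\delta$, and $m\tanh\bar z\ge(1-\epsilon)\sqrt{2\delta}$.

In the YES case, (5) gives $\omega P\le\epsilon\delta/4$. That parameter is feasible and has the required gain. In the NO case, the second alternative in (6) gives $D_f>\delta/\epsilon$. Every parameter with $D_f\le\delta/\epsilon$ therefore has $G\le2\xi\bar z\le\epsilon\sqrt\delta$. ∎

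## D Proof of Theorem 2

We may assume $p\le1/2$. Define
$$
c_1=\sup_{1<t\le1/p}\frac{f(t)}{t-1-\log t},\qquad c_2=\sup_{t\ne1}\frac{t-1-\log t}{f(t)}.
$$
Both ratios tend to $1$ at $t=1$. Strict convexity makes $f$ grow at least linearly at infinity. Also $H(s)\ge sH(1)/\kappa$ for $s\ge1$. Thus both constants are finite, and $D_{\rm TR}\le c_2D_f$. By (1),
$$
|G(\theta)-g^\top\theta|\le c_2D_f(\theta).\tag{7}
$$

Set $\Psi(s)=0$ for $s\le0$, and for $s>0$ set
$$
\Psi(s)=\int_0^s\sup_{0<r\le y}\frac{H(r)}r\,dy.
$$
The integrand is nonnegative and nondecreasing, so $\Psi$ is convex and nondecreasing. For $s\ge0$, it satisfies $\Psi(s)\le\kappa H(s)$ and $\Psi(2s)\ge H(s)$. Since $-u_\theta$ is convex, so is
$$
C(\theta)=\mathbb E[\Psi(-u_\theta)]+c_1D_{\rm TR}(\theta),
$$
and $C(0)=0$. With $\Lambda_0=\kappa+c_1c_2\ge1$, we claim
$$
D_f(\theta/2)\le C(\theta)\le\Lambda_0D_f(\theta).\tag{8}
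$$

The upper bound follows from $\Psi\le\kappa H$ and $D_{\rm TR}\le c_2D_f$. For the lower bound, consider a state-action pair with $u_{\theta/2}=-s<0$. Concavity gives $-u_\theta\ge2s$, so its divergence term $H(s)$ is at most $\Psi(-u_\theta)$. All other pairs have $e^{u_{\theta/2}}\in[1,1/p]$. Together they contribute at most $c_1D_{\rm TR}(\theta/2)\le c_1D_{\rm TR}(\theta)$. This proves (8).

**Part (a).** Let $\eta\le1/c_2$, and let $\widehat\theta$ maximize the concave function $g^\top\theta/2-2C(\theta)/\eta$. For every $\theta$, equations (7) and (8) give
$$
F_\eta(\widehat\theta/2)\ge\frac{g^\top\widehat\theta}2-\frac{2C(\widehat\theta)}\eta
\ge\frac{g^\top\theta}2-\frac{2\Lambda_0D_f(\theta)}\eta
\ge\frac12\Big(G(\theta)-\frac{5\Lambda_0}\eta D_f(\theta)\Big).
$$
Thus $F_\eta(\widehat\theta/2)\ge V(\eta/(5\Lambda_0))/2$.

**Part (b).** Let $\widehat\theta$ maximize $g^\top\theta$ subject to $C(\theta)\le\delta$. By (8), $D_f(\widehat\theta/2)\le\delta$. If $D_f(\theta)\le\delta$, convexity and (8) give $C(\theta/\Lambda_0)\le\delta$. Hence
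$$
G(\widehat\theta/2)\ge\frac{g^\top\theta}{2\Lambda_0}-c_2\delta\ge\frac{G(\theta)}{2\Lambda_0}-2c_2\delta.
$$
Both parts follow with $\Lambda=\max\{5\Lambda_0,2c_2\}$. ∎

## E Proof of Theorem 3

Write $D=D_{\rm TR}$.

**Part (a).** By (1), $G$ differs from $g^\top\theta$ by at most $\delta$ throughout the trust region. Maximizing the latter loses at most $2\delta$.

**Part (b).** At one state, the second derivatives of $D$ and $G$ in a logit direction $v$ are, respectively,
$$
\mathbb E_{\pi_\theta}[(v-\bar v)^2]\qquad\text{and}\qquad\mathbb E_{\pi_\theta}[(A-\bar A)(v-\bar v)^2],
$$
where bars denote means under $\pi_\theta$. Since $|A-\bar A|\le2$, the function $G-2D$ is concave and $G+2D$ is convex.

The constraint is convex and strictly satisfied at zero, so $\nabla D\ne0$ on its boundary. Every local maximizer is therefore a KKT point:
$$
\nabla G(\theta)=\lambda\nabla D(\theta),\qquad\lambda\ge0,\qquad\lambda(D(\theta)-\delta)=0.
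$$
If $\lambda\ge2$, then $\theta$ maximizes the concave function $G-\lambda D$ and has $D(\theta)=\delta$. It is then a global maximizer of the constrained problem.

Suppose $\lambda<2$, and let $\theta'$ be feasible. Concavity of $G-2D$ and convexity of $G+2D$ give
$$
G(\theta')-2D(\theta')\le G(\theta)-2D(\theta)+(\lambda-2)\nabla D(\theta)^\top(\theta'-\theta),
$$
$$
G(\theta)+2D(\theta)\le(\lambda+2)\nabla D(\theta)^\top\theta.
$$
Combining them,
$$
G(\theta')\le2D(\theta')-4D(\theta)+4\nabla D(\theta)^\top\theta+2|\nabla D(\theta)^\top\theta'|.\tag{9}
$$

Put $r=e^{u_\theta}\in(0,W]$, noting that $W\ge1$. Since $r-1$ has mean zero at each state,
$$
\nabla D(\theta)^\top\theta'=\mathbb E[(r-1)u_{\theta'}].
$$
For $y\ge-1$, the Fenchel inequality gives
$$
yu\le\chi(u)+(1+y)\log(1+y)-y\le\chi(u)+y^2.
$$
Also $\chi(\log r)=\int_1^r(s-1)s^{-1}\,ds\ge(r-1)^2/(2W)$. Taking $y=\pm(r-1)/W$ and averaging yields
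$$
|\nabla D(\theta)^\top\theta'|\le WD(\theta')+2D(\theta).
$$
This also holds with $\theta'=\theta$. Substitution in (9) gives
$$
G(\theta')\le(2W+2)D(\theta')+(4W+8)D(\theta)\le16W\delta.
$$
Thus $\lambda<2$ is impossible when $U(\delta)>16W\delta$.

**Part (c).** Apply Lemma 2 with $N=2000$, and put $w=\delta/3$. Each state has logits $(z,-z,0)$, and hence divergence $\log((1+2\cosh z)/3)\le|z|$. Use:

- one state of mass $w/144$, with $z=\ell_0(\theta)$ and advantages $(1,-1,0)$;
- $n$ states of mass $w/n$ each, with $z=2\ell_i(\theta)$ and advantages $(-1/2,-1/2,1)$;
- one state of the remaining mass, with zero features and advantages.

The expected advantages at the first two types of state are $q_0(z)$ and $-q_1(z)$, where
$$
q_0(z)=\frac{2\sinh z}{1+2\cosh z},\qquad q_1(z)=\frac{\cosh z-1}{1+2\cosh z}.
$$
We have $q_0(z)\le\min\{|z|,1\}$ and $q_0(1)>0.57$. The function $q_1$ increases in $|z|$ and satisfies $\min\{z^2,1\}/9\le q_1(z)\le1/2$.

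In the YES case, the given parameter has $D\le w/144+2w\le\delta$ and
$$
G\ge\frac{0.57w}{144}-\frac w{4000}\ge\frac w{288}=\frac\delta{864}.
$$
In the NO case, take any $\theta$ and put $t=\min\{|\ell_0(\theta)|,1\}$. At least $n/16$ states of the second type have $|z|\ge t$. Therefore
$$
G\le\frac{w(t-t^2)}{144}\le\frac w{576}=\frac\delta{1728}.\qquad∎
$$

## F Proof of Proposition 1

If $F_\eta(\theta)\ge0$, Pinsker's inequality gives $D_f\le\eta G\le\eta\sqrt{2D_f}$. Hence $D_f\le2\eta^2\le p/(40\tau)$.

Each state-action pair has weight at least $p/\tau$. Its log-ratio $u$ therefore satisfies $ue^u-e^u+1\le1/40$. The left side increases away from zero and exceeds $1/40$ at $u=\pm1/4$, so $|u|<1/4$. Thus $\theta$ belongs to the open convex set
$$
\Omega=\big\{\theta:\ |\theta^\top(\phi(x,a)-\phi(x,a'))|<1/2\ \text{ for all }x,a,a'\big\}.
$$

At one state, put $w=\theta^\top\phi-\eta A$. The first derivative of $-\eta F_\eta$ in a logit direction $v$ is $\operatorname{Cov}_{\pi_\theta}(w,v)$. The second derivative is
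$$
\mathbb E_{\pi_\theta}\big[(1+w-\bar w)(v-\bar v)^2\big].
$$
On $\Omega$, the range of $w$ has length at most $1/2+2\eta\le1$, so this is nonnegative. Hence $F_\eta$ is concave on $\Omega$. It is negative outside $\Omega$, so any stationary point with nonnegative value is a global maximizer. ∎
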